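# A Short Proof of the Adjusted Markup Theorem for the Nested Logit Model

Claude

*Autonomous unpublished manuscript*

Gallego and Wang showed that optimal prices under the Nested Logit model with product-specific price sensitivities have a constant *adjusted markup* within each nest. Under a condition that limits the spread of the sensitivities within each nest, they also showed that the *adjusted nest-level markup* is common to all nests, that profit is strictly uni-modal in this markup, that the optimal prices are unique, and that the best achievable profit is strictly concave in total market share. We give a short proof of the whole theorem. It rests on one algebraic identity, which writes the loss from mispricing a nest as a weighted difference of two relative entropies. The condition on the sensitivities lets us drop the weights, and the chain rule for relative entropy then gives the sign of the loss. The proof also shows that an optimum exists and has both markup properties for arbitrary positive sensitivities and nest coefficients. When every nest satisfies the condition, it shows further that profit is jointly strictly concave in the products' market shares.

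*Key words:* multi-product pricing; Nested Logit model; adjusted markup; relative entropy; concavity

---

## 1. Introduction

A firm that sells substitutable products has to price them jointly, because every price moves the demand for the whole line. The Nested Logit (NL) model is a standard description of such demand, and the Multinomial Logit (MNL) model is a special case. Profit is not concave in prices even under the MNL model (Hanson and Martin 1996), so a solution of the first order conditions needs a separate argument for optimality. This paper gives a short argument for the general NL model.

One line of work changes variables. Song and Xue (2007) and Dong et al. (2009) show that MNL profit is concave in market shares. Li and Huh (2011) extend this to the NL model with one price sensitivity per nest and nest coefficients at most one. Zhang et al. (2018) treat generalized extreme value models with a single price sensitivity. These results do not cover general nests whose products differ in sensitivity.

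Gallego and Wang (2012, 2014) handle that case and reduce the problem to a single variable. Their main result is Theorem 2 of the 2012 working paper, whose numbering we use throughout. Their proof solves the first order conditions for each set of offered products. An auxiliary convex function then shows that adding a product is profitable, and another does the same for adding a nest. Uni-modality comes from implicit differentiation and a case analysis of fixed points, and concavity from a further differentiation. Huh and Li (2015) and Li et al. (2015) carry the first order approach to trees with more levels; see the review in Kleywegt and Shao (2021). Recent work on constrained pricing continues to rely on these markup characterizations for the unconstrained problem (Pham and Mai 2026). The proof of Gallego and Wang is the simplest earlier proof of the full theorem that we know, and our comparisons refer to its working paper version.

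We replace these steps with an exact comparison between an arbitrary price vector for a nest and one with constant adjusted markup (Lemma 1). The comparison allows infinite prices, so sets of offered products and nests never have to be examined. It yields a family of affine upper bounds on profit, and all four parts of the theorem are read from that family. The only function we differentiate is an exponential times a linear function of one variable.

Several ingredients are borrowed. The two markups, the condition on sensitivities, and the idea of comparing prices at equal market share are due to Gallego and Wang. The expression in our upper bound also appears in their proof, as the auxiliary function $H_3$. Turning a ratio into a fixed point problem goes back to Dinkelbach (1967), and Gallego and Topaloglu (2014) and Rayfield et al. (2015) use this device to separate NL problems by nest. The inversion of NL demand is standard (Berry 1994), as are the link between logit demand and entropy (Anderson et al. 1992, Verboven 1996) and the chain rule for relative entropy (Cover and Thomas 2006). Our contribution is the identity in Lemma 1 and the proof built on it. No result from these sources is assumed.

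Section 2 sets up the model, treats a single nest, and then states the theorem. Section 3 derives joint concavity in market shares and concludes. The Appendix contains all proofs.

## 2. Nested Logit Model

There are $n$ nests. Nest $i$ has coefficient $\gamma_i>0$ and $m_i\ge1$ products. Its product $j$ has quality $\alpha_{ij}\in\mathbb R$, cost $c_{ij}\in\mathbb R$, price sensitivity $\beta_{ij}>0$ and price $p_{ij}\in(-\infty,\infty]$. A product with infinite price is not offered and contributes zero to demand and profit. For the price vector $\mathbf p_i$ of nest $i$, define

$$
W_i=\Big(\sum_{s}e^{\alpha_{is}-\beta_{is}p_{is}}\Big)^{\gamma_i},\qquad
q_{j|i}=\frac{e^{\alpha_{ij}-\beta_{ij}p_{ij}}}{\sum_s e^{\alpha_{is}-\beta_{is}p_{is}}},\qquad
y_{ij}=W_i\,q_{j|i}. \tag{1}
$$

We call $W_i=\sum_j y_{ij}$ the *weight* of the nest. A nest with no offered product is *closed*, and has $W_i=y_{ij}=0$. At $\mathbf p=(\mathbf p_1,\dots,\mathbf p_n)$, the total market share, the product market shares and the expected profit are

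$$
\rho(\mathbf p)=\frac{\sum_iW_i}{1+\sum_iW_i},\qquad
\pi_{ij}=\big(1-\rho(\mathbf p)\big)y_{ij},\qquad
R(\mathbf p)=\sum_{i,j}(p_{ij}-c_{ij})\pi_{ij}. \tag{2}
$$

The *adjusted markup* of a product is $p_{ij}-c_{ij}-1/\beta_{ij}$. For $\theta\in\mathbb R$, let $\mathbf p_i(\theta)$ be the price vector that gives every product of nest $i$ the adjusted markup $\theta$, and put

$$
w_i(\theta)=\sum_j\frac{q_{j|i}(\mathbf p_i(\theta))}{\beta_{ij}},\qquad
g_i(\theta)=\theta+\Big(1-\frac1{\gamma_i}\Big)w_i(\theta). \tag{3}
$$

At these prices, the average markup $\sum_j(p_{ij}-c_{ij})q_{j|i}$ equals $\theta+w_i(\theta)$, and $g_i(\theta)$ is called the *adjusted nest-level markup*. Two facts are immediate from the definitions. First, $w_i$ is continuous and bounded. Second, $W_i(\mathbf p_i(\theta))$ decreases continuously and strictly from $\infty$ to $0$, and decays exponentially as $\theta\to\infty$.

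To separate the nests, charge an amount $\phi\in\mathbb R$ per sale and define

$$
G_i(\mathbf p_i,\phi)=\sum_j(p_{ij}-c_{ij}-\phi)\,y_{ij}. \tag{4}
$$

The shares $\pi_{ij}$ sum to $\rho(\mathbf p)$. Hence, for every $\mathbf p$ and $\phi$,

$$
R(\mathbf p)=\rho(\mathbf p)\,\phi+\big(1-\rho(\mathbf p)\big)\sum_iG_i(\mathbf p_i,\phi). \tag{5}
$$

### 2.1. Optimization within One Nest

Gallego and Wang require that either $\gamma_i\ge1$ or $\max_s\beta_{is}/\min_s\beta_{is}\le1/(1-\gamma_i)$. The two alternatives combine into one inequality.

**Condition 1** $\ (1-\gamma_i)\max_s\beta_{is}\le\min_s\beta_{is}$.

We measure distance by the scalar relative entropy

$$
d(x,z)=x\log(x/z)-x+z\quad(x,z>0),\qquad d(0,z)=z\quad(z\ge0).
$$

Since $\log t<t-1$ for $t\neq1$, we have $d(x,z)\ge0$, with equality only if $x=z$.

**Lemma 1** *Fix a nest $i$ and $\theta\in\mathbb R$, and let bars denote values at $\mathbf p_i(\theta)$. For every price vector $\mathbf p_i$,*

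$$
G_i\big(\mathbf p_i,g_i(\theta)\big)=\frac{\bar W_i\,w_i(\theta)}{\gamma_i}-\Delta,
\qquad
\Delta=\sum_j\frac{d(y_{ij},\bar W_i\bar q_{j|i})-(1-\gamma_i)\,d(y_{ij},W_i\bar q_{j|i})}{\gamma_i\beta_{ij}}. \tag{6}
$$

*The loss $\Delta$ is zero at $\mathbf p_i=\mathbf p_i(\theta)$. It is positive at any other $\mathbf p_i$, provided that $W_i=\bar W_i$ or that Condition 1 holds.*

Thus constant adjusted markup always beats other prices of the same weight. Under Condition 1, with the charge $g_i(\theta)$, it beats prices of every weight. This solves the problem for one nest.

**Proposition 1** *(a) For every $\phi\in\mathbb R$, the function $G_i(\cdot,\phi)$ attains a maximum $h_i(\phi)>0$. Every maximizer has the form $\mathbf p_i(\theta)$ with $g_i(\theta)=\phi$.*

*(b) Under Condition 1, $g_i$ is a continuous increasing bijection of $\mathbb R$. Hence $\mathbf p_i(g_i^{-1}(\phi))$ is the only maximizer.*

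### 2.2. Optimization across Nests

Let $H(\phi)=\sum_ih_i(\phi)$ and $\ell_\phi(\rho)=\rho\phi+(1-\rho)H(\phi)$. Because $\rho(\mathbf p)<1$, equation (5) gives, for all $\mathbf p$ and $\phi$,

$$
R(\mathbf p)\le\ell_\phi\big(\rho(\mathbf p)\big),\quad\text{with equality if and only if each }\mathbf p_i\text{ maximizes }G_i(\cdot,\phi). \tag{7}
$$

When every nest satisfies Condition 1, write $\mathbf p^\phi$ for the price vector whose $i$th block is $\mathbf p_i(g_i^{-1}(\phi))$. It gives every nest the adjusted nest-level markup $\phi$, and it is the only case of equality in (7).

**Theorem 1** *Let all $\beta_{ij}$ and $\gamma_i$ be positive.*

*(a) The profit $R$ attains a maximum $\phi^*$. Every optimal $\mathbf p$ offers all products at finite prices and satisfies*

$$
p_{ij}-c_{ij}-\frac1{\beta_{ij}}=(1-\gamma_i)\sum_s(p_{is}-c_{is})q_{s|i}+\gamma_iR(\mathbf p)\qquad\text{for all }i,j. \tag{8}
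$$

*In particular, the products of nest $i$ share one adjusted markup $\theta_i$.*

*(b) At every optimal $\mathbf p$, the nests share one adjusted nest-level markup:*

$$
\theta_i+\Big(1-\frac1{\gamma_i}\Big)w_i(\theta_i)=R(\mathbf p)=\phi^*\qquad\text{for all }i. \tag{9}
$$

*(c) If every nest satisfies Condition 1, then $R(\mathbf p^\phi)$ is strictly increasing for $\phi\le\phi^*$ and strictly decreasing for $\phi\ge\phi^*$. The optimal prices are unique and equal $p_{ij}^*=c_{ij}+1/\beta_{ij}+\theta_i^*$, where $\theta_i^*$ is the only root of $g_i(\theta)=\phi^*$.*

*(d) If every nest satisfies Condition 1, then $r(\rho)=\max\{R(\mathbf p):\rho(\mathbf p)=\rho\}$ is attained for each $\rho\in(0,1)$ and is strictly concave in $\rho$.*

This is Theorem 2 of Gallego and Wang (2012), part for part. Equations (8) and (9) are their (14) and (16), and $R(\mathbf p^\phi)$ and $r(\rho)$ are the functions in their (17) and (18). They state part (b) under Condition 1, which is not needed here.

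Their Theorem 1 concerns a firm that controls a single nest, and follows from the case $n=1$.

**Corollary 1** *Fix the prices outside nest $i$, and let $a=\sum_{l\ne i}W_l$. The nest's own profit $R_i=\sum_j(p_{ij}-c_{ij})\pi_{ij}$ attains a maximum, and every maximizer is $\mathbf p_i(\theta)$ for a root $\theta$ of*

$$
g_i(\theta)=\frac{W_i(\mathbf p_i(\theta))\,w_i(\theta)}{(1+a)\gamma_i}. \tag{10}
$$

*If nest $i$ satisfies Condition 1, the root is unique, $R_i(\mathbf p_i(\theta))$ is strictly uni-modal in $\theta$, and the largest value of $R_i$ at a given market share of nest $i$ is strictly concave in that share.*

## 3. Extension and Discussion

### 3.1. Extension: Joint Concavity in Market Shares

The bound (7) is affine in the market shares, and a change of costs alters profit by a linear function of those shares. By choosing the costs, we can make the bound tight at any prescribed point. This strengthens Theorem 1(d).

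**Proposition 2** *If every nest satisfies Condition 1, then profit is a strictly concave function of $\boldsymbol\pi=(\pi_{ij})$ on the set $\{\boldsymbol\pi:\pi_{ij}>0,\ \sum_{i,j}\pi_{ij}<1\}$.*

This extends the concavity theorem of Li and Huh (2011), and we have not found it in earlier work. It is consistent with the non-concave instance in Appendix A of Gallego and Wang (2012), whose parameters $\boldsymbol\beta_i=(0.9,0.1)$ and $\gamma_i=0.1$ violate Condition 1. It also shows that nest coefficients above one cannot by themselves destroy concavity.

### 3.2. Discussion and Conclusion

Identity (6) explains the role of Condition 1. The first relative entropy in $\Delta$ records changes in both the weight of a nest and its product mix. The second records changes in the mix alone, so its sum over products is never larger than that of the first. They enter $\gamma_i\Delta$ with coefficients $1/\beta_{ij}$ and $-(1-\gamma_i)/\beta_{ij}$. Condition 1 says precisely that every $1/\beta_{ij}$ is at least every $(1-\gamma_i)/\beta_{is}$. Uniqueness, uni-modality and concavity all follow from this comparison.

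## Appendix: Proofs

We drop the nest index in the first two proofs.

**Proof of Lemma 1.** Put $K_j=d(y_j,\bar W\bar q_j)$ and $L_j=d(y_j,W\bar q_j)$. For an offered product, (1) gives

$$
\gamma(\alpha_j-\beta_jp_j)=\log y_j-(1-\gamma)\log q_j. \tag{11}
$$

Subtract the same equation at $\mathbf p(\theta)$ and multiply by $y_j$. Since $q_j/\bar q_j=y_j/(W\bar q_j)$, we obtain

$$
\gamma\beta_j(\bar p_j-p_j)y_j=(K_j+y_j-\bar W\bar q_j)-(1-\gamma)(L_j+y_j-W\bar q_j).
$$

Substituting $\bar p_j=c_j+1/\beta_j+\theta$ cancels $\gamma y_j$ from both sides and leaves

$$
\gamma\beta_j(p_j-c_j-\theta)y_j=\big(\bar W+(\gamma-1)W\big)\bar q_j-\big(K_j-(1-\gamma)L_j\big).
$$

This also holds for a product that is not offered: then $K_j=\bar W\bar q_j$ and $L_j=W\bar q_j$, so both sides are zero. Divide by $\gamma\beta_j$, sum over $j$, and subtract $(1-1/\gamma)w(\theta)W$ from both sides. The result is (6).

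If $W=\bar W$, then $K_j=L_j$ and $\Delta=\sum_jK_j/\beta_j\ge0$. This vanishes exactly when $y_j=\bar y_j$ for all $j$, which by (11) means $\mathbf p=\mathbf p(\theta)$.

Now suppose that $W\ne\bar W$ and that Condition 1 holds. With $B=\max_s\beta_s$, we have $(1-\gamma)/\beta_j\le1/B\le1/\beta_j$ for all $j$. Therefore

$$
\gamma\Delta\ \ge\ \frac1B\sum_j(K_j-L_j)\ =\ \frac{d(W,\bar W)}{B}\ >\ 0.
$$

The equality is the chain rule. It follows by summing $K_j-L_j=y_j\log(W/\bar W)+(\bar W-W)\bar q_j$, where the first term is read as zero if $y_j=0$. $\square$

**Proof of Proposition 1.** (a) Along the curve $\theta\mapsto\mathbf p(\theta)$,

$$
G(\mathbf p(\theta),\phi)=W(\mathbf p(\theta))\,\big(\theta+w(\theta)-\phi\big).
$$

This continuous function is negative near $-\infty$, and is positive and tends to zero near $+\infty$. It therefore attains a positive maximum.

A closed nest has $G=0$. Any other $\mathbf p$ off the curve has the same weight as some $\mathbf p(\theta)$. The difference $G(\mathbf p(\theta),\phi)-G(\mathbf p,\phi)$ is then independent of $\phi$, and it is positive by Lemma 1. So the maximum on the curve is global, and every maximizer lies on the curve.

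Let $\mathbf p(\theta)$ be a maximizer, with weight $\bar W$, and add $t/\beta_j$ to each price $p_j$. The mix $(q_j)$ does not change, and $G$ becomes

$$
\bar We^{-\gamma t}\big(\theta+w(\theta)-\phi+t\,w(\theta)\big).
$$

The derivative at $t=0$ must vanish. Thus $w(\theta)=\gamma(\theta+w(\theta)-\phi)$, which is $g(\theta)=\phi$.

(b) By Lemma 1, $\mathbf p(\theta)$ is the only maximizer of $G(\cdot,g(\theta))$. Hence $g(\theta)$ determines $\theta$, and $g$ is injective. Since $g$ is continuous and $g(\theta)-\theta$ is bounded, $g$ is an increasing bijection of $\mathbb R$. $\square$

**Proof of Theorem 1.** (a) and (b). Each $h_i$ is finite and is a pointwise maximum of nonincreasing affine functions of $\phi$. So $H$ is nonincreasing and convex on $\mathbb R$, hence continuous, and it has exactly one fixed point $\phi^*$.

At $\phi=\phi^*$, the bound (7) reads $R(\mathbf p)\le\phi^*$. By Proposition 1(a), equality is attained, and it forces $\mathbf p_i=\mathbf p_i(\theta_i)$ with $g_i(\theta_i)=\phi^*$ for every $i$. Thus $\phi^*$ is the maximum profit, all optimal prices are finite, and (9) holds. Multiplying (9) by $\gamma_i$ and rearranging gives

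$$
\theta_i=(1-\gamma_i)\big(\theta_i+w_i(\theta_i)\big)+\gamma_iR(\mathbf p),
$$

which is (8).

(d) Put $\sigma(\phi)=\rho(\mathbf p^\phi)$. By Proposition 1(b), each weight at $\mathbf p^\phi$ decreases continuously and strictly from $\infty$ to $0$ as $\phi$ increases. So $\sigma$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$.

Equality holds in (7) only at $\mathbf p^\phi$. Hence $\mathbf p^\phi$ attains $r(\sigma(\phi))$, the maximum defining $r$ is always attained, and

$$
r(\rho)\le\ell_\phi(\rho),\quad\text{with equality if and only if }\rho=\sigma(\phi).
$$

Given $\rho_1\ne\rho_2$ and $0<\lambda<1$, choose $\phi$ with $\sigma(\phi)=\lambda\rho_1+(1-\lambda)\rho_2$. Since $\ell_\phi$ is affine,

$$
\lambda r(\rho_1)+(1-\lambda)r(\rho_2)<\ell_\phi(\sigma(\phi))=r\big(\lambda\rho_1+(1-\lambda)\rho_2\big).
$$

(c) By (9) and Proposition 1(b), the only optimal price vector is $\mathbf p^{\phi^*}$. The strictly concave function $r$ is largest at $\sigma(\phi^*)$, so it increases strictly up to that point and decreases strictly after it. The claim follows because $R(\mathbf p^\phi)=r(\sigma(\phi))$ and $\sigma$ is strictly decreasing. $\square$

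**Proof of Corollary 1.** Subtract $\gamma_i^{-1}\log(1+a)$ from each $\alpha_{ij}$. This divides $W_i$ by $1+a$ and leaves $q_{j|i}$, $w_i$ and $g_i$ unchanged. The model consisting of this modified nest alone has the same shares $\pi_{ij}$, so its profit is $R_i$. Apply Theorem 1 to that model.

By (6), the right side of (10) equals $G_i(\mathbf p_i(\theta),g_i(\theta))$ in the modified model. At an optimum, this value is $H(\phi^*)=\phi^*=g_i(\theta)$, which proves (10).

Under Condition 1, the right side of (10) equals $H(g_i(\theta))$ for every $\theta$. So (10) is equivalent to $g_i(\theta)=\phi^*$ and has one root. The remaining claims are Theorem 1(c), with the increasing substitution $\phi=g_i(\theta)$, and Theorem 1(d). $\square$

**Proof of Proposition 2.** Finite price vectors correspond one-to-one to the stated share vectors. Indeed, $y_{ij}=\pi_{ij}/(1-\sum_{l,s}\pi_{ls})$ determines $W_i$ and $q_{j|i}$, and (11) gives the unique prices that produce them.

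Fix a finite price vector $\bar{\mathbf p}$, and set

$$
\theta_i=\Big(\frac1{\gamma_i}-1\Big)\sum_j\frac{q_{j|i}(\bar{\mathbf p}_i)}{\beta_{ij}},\qquad
\tilde c_{ij}=\bar p_{ij}-\frac1{\beta_{ij}}-\theta_i.
$$

In the model with costs $\tilde c_{ij}$, we have $\bar{\mathbf p}_i=\mathbf p_i(\theta_i)$ and $g_i(\theta_i)=0$, so $\bar{\mathbf p}=\mathbf p^0$. Let $\tilde H$ be the function $H$ of that model. Applying (7) there with $\phi=0$, and returning to the original costs, gives

$$
R(\mathbf p)\le\Big(1-\sum_{i,j}\pi_{ij}\Big)\tilde H(0)+\sum_{i,j}(\tilde c_{ij}-c_{ij})\pi_{ij},
$$

with equality exactly at $\mathbf p=\bar{\mathbf p}$. So at every share vector, profit has an affine upper bound that is tight there and nowhere else. Strict concavity follows as in the proof of Theorem 1(d). $\square$
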